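\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\linear}{\mathsf{L}(N2,c_1,c_2)}
\newcommand{\AS}[1]{\mathsf{AS}(#1)}
\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\inprob}{\xrightarrow{\;\Pr\;}}

\title{Random Logic Programs: A Short Proof for the Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wen and Mu proved that the expected number of answer sets of a random
negative two-literal program, drawn from their linear model with fixed
parameters $c_1>0$ and $c_2\ge 0$, tends to an explicit constant as the number
of atoms grows. This paper gives a short and self-contained proof of their
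theorem. An exact identity expresses the expectation as the mean of a bounded
random variable, and this variable converges in probability to the required
constant. The proof rests on one derivative, the mean value theorem and
Chebyshev's inequality. It uses neither Stirling's formula nor a Gaussian
approximation.
\end{abstract}

\noindent\textit{Keywords:} answer set programming, random logic programs.

\section{Introduction}\label{sec:introduction}

Random instances are a standard means of studying the typical behaviour of
NP-complete problems, with boolean satisfiability as the best known example
\citep{CheesemanKT91,MitchellSL92}. In \emph{answer set programming (ASP)} the
instances are logic programs, and one of the first questions about a random
program is how many answer sets it has on average.

\citet{ZhaoL03} examined phase transitions for random programs by experiment,
and \citet{NamasivayamT09} studied when random programs with two-literal rules
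have an answer set. \citet{WangWM14} introduced the \emph{linear model}. Here
there are $n$ atoms, and each rule $a\la\naf b$ is chosen independently, with
probability $c_1/n$ if $a\ne b$ and $c_2/n$ if $a=b$. Their main theorem says
that, for fixed $c_1>0$ and $c_2\ge0$, the expected number of answer sets tends
to $\alpha e^{(c_1-c_2)/\alpha}/(\alpha+c_1)$, where $\alpha\ln\alpha=c_1$. A
denser model, and its connection with kernels of random graphs, was later
treated by \citet{WenWSL16}.

The expectation is easily written as a finite sum, and the difficulty lies in
finding the limit of that sum. \citet{WangWM14} use Laplace's method. They apply
Stirling's formula to each term, estimate the derivatives of all orders of the
logarithm of the result, discard the tails, replace the sum by an integral, and
compare the integral with a Gaussian one. This takes three propositions and nine
lemmas. More recently, \citet{MarcusTBD26} met essentially the same sum in their
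``inhibitory model'' of random boolean networks, whose fixed points are the
complements of answer sets. By a saddle point approximation they obtain the
value $1/(1+\ln\alpha)$, which is the above constant for $c_1=c_2$. Arguments of
this kind can be abridged by quoting a local limit theorem. A complete proof
along those lines still needs a uniform approximation of the central terms, a
summable bound on the other terms, and a passage from the sum to an integral.

In this paper we give a proof that needs none of these three steps. We never
determine the size of an individual term. Instead we multiply each term by a
factor larger than $1$, chosen so that the sum telescopes, and then find the
typical value of that factor. The paper makes two contributions.
\begin{enumerate}
\item We prove the theorem of \citet{WangWM14} for all $c_1>0$ and $c_2\ge 0$,
without using any of their estimates. Their three propositions and nine lemmas
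are replaced by one exact identity (Proposition~\ref{pro:identity}), one use of
Chebyshev's inequality (Proposition~\ref{pro:lln}) and a one-line estimate
(Eq.(\ref{eq:rho})).
\item As a by-product, we show under the same assumptions that the sizes of
answer sets, weighted by expected counts, are asymptotically normal
(Proposition~\ref{pro:normal}). \citet{WangWM14} observed this law in
experiments, and it is also implicit in their Gaussian estimates. Here it
follows from the identity and the ordinary central limit theorem.
\end{enumerate}

The ingredients are classical. The reduction to a finite sum
(Propositions~\ref{pro:structure} and~\ref{pro:sum}) follows \citet{WangWM14}.
The derivative we use is the forward equation of the linear pure death process,
which is a form of the familiar relation between binomial tails and the beta
integral. Our auxiliary random variable $M$ is distributed as the $h$-index
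\citep{Hirsch05} of a geometric sample. For samples from a fixed distribution,
the consistency and asymptotic normality of this index were studied by
\citet{BeirlantE10} and \citet{PratelliBBM12}, and the latter work with the same
binomial tails as we do. To our knowledge, the use of this distribution to
evaluate the expected number of answer sets is new.

Section~\ref{sec:preliminaries} fixes the notation for logic programs.
Section~\ref{sec:theorem} defines the linear model and states and proves the
theorem. Section~\ref{sec:size} treats the sizes of answer sets, and
Section~\ref{sec:conclusion} concludes. The Appendix contains the proof of
Proposition~\ref{pro:structure} and lists the textbook facts that we use.

\section{Answer Sets of Negative Two-Literal Programs}\label{sec:preliminaries}

Let $A_n$ be a set of $n$ atoms. A \emph{negative two-literal program} on $A_n$
is a set $P$ of rules $a\la\naf b$ with $a,b\in A_n$. Such a rule is called
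\emph{pure} when $a\neq b$ and a \emph{contradiction rule} when $a=b$.

For $S\subseteq A_n$, the \emph{reduct} $P^S$ contains the fact $a\la$ for each
rule $a\la\naf b$ of $P$ with $b\notin S$. The set $S$ is an \emph{answer set}
of $P$ when it equals the least model of $P^S$ \citep{GelfondL88}. We write
$\AS{P}$ for the set of answer sets of $P$, and $N_k$ for the number of answer
sets with $k$ elements.

The only property of answer sets that we need is the following known
characterization \citep{MarekT93,WangWM14}.

\begin{proposition}\label{pro:structure}
Let $P$ be a negative two-literal program on $A_n$, let $S\subseteq A_n$, and
put $T=A_n\setminus S$. Then $S\in\AS{P}$ iff
\begin{enumerate}
\item $P$ has no rule $a\la\naf b$ with $a,b\in T$, and
\item for every $a\in S$, $P$ has a rule $a\la\naf b$ with $b\in T$.
\end{enumerate}
\end{proposition}

\section{Random Programs and Their Number of Answer Sets}\label{sec:theorem}

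In this section we recall the linear model, write the expected number of answer
sets as a sum of binomial probabilities, and find the limit of this sum.

\begin{definition}[Linear Model $\linear$]\label{def:model}
Fix $c_1>0$ and $c_2\ge0$, and let $n>\max(c_1,c_2)$. A \emph{random program}
$P$ on $A_n$ contains each pure rule with probability $p=c_1/n$ and each
contradiction rule with probability $d=c_2/n$, all choices being independent.
\end{definition}

Put $q=1-p$, $\lambda=-\ln q>0$ and $r=(1-d)/q>0$. The dependence on $n$ is
suppressed in the notation, and all limits are taken as $n\to\infty$. Since
$(1-c/n)^n\to e^{-c}$ for every $c$,
\begin{equation}\label{eq:limits}
n\lambda\to c_1 \qquad\text{and}\qquad r^n\to e^{c_1-c_2}.
\end{equation}
For real $t\ge 0$, let $X_t$ be a binomial random variable with $n$ trials and
success probability $q^t=e^{-\lambda t}$, and write
\[
f_m(t)=\Pr(X_t=m)=\binom{n}{m}q^{tm}(1-q^t)^{n-m}\qquad(0\le m\le n).
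\]
Each $f_m$ is continuous for $t\ge 0$, and is positive and differentiable for
$t>0$.

\begin{proposition}\label{pro:sum}
For a random program under $\linear$, we have $N_n=0$ and
\begin{equation}\label{eq:Nk}
E[N_{n-m}]=r^m f_m(m)\qquad(1\le m\le n).
\end{equation}
\end{proposition}

\begin{proof}
The set $S=A_n$ violates condition~2 of Proposition~\ref{pro:structure}, so
$N_n=0$. Now fix $S$ with $|A_n\setminus S|=m\ge1$. Condition~1 holds with
probability $q^{m(m-1)}(1-d)^m=r^mq^{m^2}$, and condition~2 with probability
$(1-q^m)^{n-m}$. The two conditions concern disjoint sets of rules, so they are
independent. There are $\binom nm$ choices for $S$.
\end{proof}

We can now state the result to be proved.

\begin{theorem}[\citealp{WangWM14}]\label{thm:main}
Fix $c_1>0$ and $c_2\ge 0$, and let $\alpha>1$ be the unique solution of
$\ln\alpha=c_1/\alpha$. For a random program $P$ under $\linear$,
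\begin{equation}\label{eq:main}
\lim_{n\to\infty}E[|\AS{P}|]=\frac{\alpha\, e^{(c_1-c_2)/\alpha}}{\alpha+c_1}.
\end{equation}
\end{theorem}

This is the original theorem in full. The condition $c_1>0$ is exactly what is
needed for a solution $\alpha>1$ to exist. Also, \citet{WangWM14} leave out the
empty program, but this does not affect the limit. That program has exactly one
answer set and has probability $\varepsilon\le q^{n(n-1)}\to0$. Omitting it
lowers the expectation by $\varepsilon$, and conditioning on $P\ne\emptyset$
then divides it by $1-\varepsilon$.

The idea of the proof is to compare the terms $f_m(m)=\Pr(X_m=m)$ with the
increments of
\[
F(m)=\Pr(X_m\le m)\qquad(m=0,1,\dots,n).
\]
These increments add up to $1$, because $F(0)=0$ and $F(n)=1$. We shall see that
nearly all of the increase takes place where $m/n$ is close to $1/\alpha$, and
that each increment there is about $1+c_1/\alpha$ times the corresponding term.

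We need one derivative. For $t>0$,
\begin{equation}\label{eq:derivative}
\frac{f_m'(t)}{f_m(t)}
=\lambda\left(\frac{(n-m)q^t}{1-q^t}-m\right)
=n\lambda\,\frac{q^t-m/n}{1-q^t}.
\end{equation}
The first of these two forms gives an exact expression for the increments.

\begin{proposition}\label{pro:identity}
For each $m$ with $1\le m\le n$ there is a point $t_m\in(m-1,m)$ such that
\begin{equation}\label{eq:identity}
F(m)-F(m-1)=f_m(m)+\lambda m f_m(t_m).
\end{equation}
\end{proposition}

\begin{proof}
As $(n-j)\binom nj=(j+1)\binom n{j+1}$, Eq.(\ref{eq:derivative}) gives
$f_j'=\lambda\bigl((j+1)f_{j+1}-jf_j\bigr)$ for $0\le j<n$. Hence
$g=f_0+\dots+f_{m-1}$ has derivative $g'=\lambda m f_m$. By definition,
$F(m)=f_m(m)+g(m)$ and $F(m-1)=g(m-1)$. Now apply the mean value theorem to $g$
on $[m-1,m]$.
\end{proof}

In particular, the increments of $F$ are positive. So there is a random variable
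$M$ with values in $\{1,\dots,n\}$ such that $\Pr(M\le m)=F(m)$. The next result
locates it. We write $\inprob$ for convergence in probability.

\begin{proposition}\label{pro:lln}
$M/n\inprob 1/\alpha$.
\end{proposition}

\begin{proof}
Fix $u\in(0,1)$ and let $m=\lfloor un\rfloor$. The variable $(X_m-m)/n$ has mean
$q^m-m/n\to e^{-c_1u}-u$ and variance at most $1/n$. By Chebyshev's inequality,
it tends to $e^{-c_1u}-u$ in probability. This limit is strictly decreasing in
$u$, and it vanishes at $u=1/\alpha$ by the definition of $\alpha$. Therefore
$\Pr(M\le un)=\Pr(X_m-m\le0)$ tends to $0$ if $u<1/\alpha$, and to $1$ if
$u>1/\alpha$.
\end{proof}

These two propositions are enough to prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho_m=f_m(t_m)/f_m(m)>0$. Then Eq.(\ref{eq:identity}) reads
$\Pr(M=m)=(1+\lambda m\rho_m)f_m(m)$, and Eq.(\ref{eq:Nk}) becomes
\begin{equation}\label{eq:weights}
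E[N_{n-m}]=\frac{r^m}{1+\lambda m\rho_m}\,\Pr(M=m).
\end{equation}
Summing over $m$, we obtain the exact formula
\begin{equation}\label{eq:exact}
E[|\AS{P}|]=E[Y],\qquad\text{where}\quad Y=\frac{r^M}{1+\lambda M\rho_M}.
\end{equation}

Apply the mean value theorem to $\ln f_m$ on $[t_m,m]$, an interval of length
less than $1$. By the second form of Eq.(\ref{eq:derivative}), there is a point
$s_m\in(m-1,m)$ with
\begin{equation}\label{eq:rho}
|\ln\rho_m|\le n\lambda\,\frac{|q^{s_m}-m/n|}{1-q^{s_m}}.
\end{equation}
Since $|s_M-M|<1$, Proposition~\ref{pro:lln} and Eq.(\ref{eq:limits}) give
\[
\lambda M\inprob\frac{c_1}{\alpha},\qquad
r^M=(r^n)^{M/n}\inprob e^{(c_1-c_2)/\alpha},\qquad
q^{s_M}=e^{-\lambda s_M}\inprob e^{-c_1/\alpha}=\frac1\alpha.
\]
Thus $q^{s_M}$ and $M/n$ have the same limit $1/\alpha<1$, and
Eq.(\ref{eq:rho}) shows that $\rho_M\inprob1$. It follows that
\[
Y\inprob L:=\frac{e^{(c_1-c_2)/\alpha}}{1+c_1/\alpha}.
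\]
Finally, $0<Y\le\max(1,r^n)$, which is bounded in $n$ by Eq.(\ref{eq:limits}).
By bounded convergence, $E[|Y-L|]\to0$. Hence $E[|\AS{P}|]=E[Y]\to L$, which is
Eq.(\ref{eq:main}).
\end{proof}

The following picture is not needed for the proof, but it explains the constant.
Take $n$ particles with independent exponential lifetimes of rate $\lambda$, and
let $X_t$ count those alive at time $t$. Then $M$ can be realized as the first
integer $m$ with $X_m\le m$, which is the $h$-index of the lifetimes rounded up.
The decreasing path $X_t-t$ passes zero exactly once. It either drifts through
zero or jumps over zero when a particle dies, and these two cases give the two
terms of Eq.(\ref{eq:identity}). The drift has speed $1$, while near the
crossing deaths occur at rate about $c_1/\alpha$. The share of the first case is
therefore about $1/(1+c_1/\alpha)$.

\section{Size Distribution of Answer Sets}\label{sec:size}

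In this section we use Eq.(\ref{eq:weights}) to derive the normal law seen in
the experiments of \citet{WangWM14}. Their centre and scale are
\[
x_0=\frac{(\alpha-1)n}{\alpha},\qquad
\sigma=\frac{\sqrt{(\alpha-1)n}}{\alpha+c_1}.
\]
Let $\Phi$ denote the standard normal distribution function.

\begin{proposition}\label{pro:normal}
Under the assumptions of Theorem~\ref{thm:main}, for every fixed real $z$,
\[
\lim_{n\to\infty}\frac{1}{E[|\AS{P}|]}\sum_{0\le k\le x_0+z\sigma}E[N_k]=\Phi(z).
\]
\end{proposition}

\begin{proof}
Let $m=\lceil n/\alpha-z\sigma\rceil-1$, which lies between $1$ and $n-1$ for
large $n$. An integer $k$ satisfies $k\le x_0+z\sigma$ iff $n-k>m$. By
Eq.(\ref{eq:weights}), the sum equals $E[Y\mathbf{1}_{\{M>m\}}]$. As
$E[|Y-L|]\to0$, this is $L\Pr(M>m)+o(1)$. Since $E[|\AS{P}|]\to L>0$, it remains
to show that $\Pr(M>m)=\Pr(X_m>m)$ tends to $\Phi(z)$.

From $\lambda=c_1/n+O(n^{-2})$ and $\sigma=O(\sqrt n)$ we get
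\[
E[X_m]=nq^m=\frac n\alpha\exp\left(\frac{c_1z\sigma}{n}+O\Bigl(\frac1n\Bigr)\right)
=\frac n\alpha+\frac{c_1z\sigma}{\alpha}+O(1).
\]
So $E[X_m]-m=z\sqrt{(\alpha-1)n}/\alpha+O(1)$. The standard deviation of $X_m$
is $\sqrt{nq^m(1-q^m)}$, which is asymptotic to $\sqrt{(\alpha-1)n}/\alpha$. The
central limit theorem now gives $\Pr(X_m>m)\to1-\Phi(-z)=\Phi(z)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reproved the limit formula of \citet{WangWM14} for the expected number
of answer sets under the linear model, for all $c_1>0$ and $c_2\ge0$. The
Gaussian integral of the original proof is replaced by the equation
$F(n)-F(0)=1$, and the tail estimates by the bound $Y\le\max(1,r^n)$ together
with a weak law of large numbers. The same identity yields the normal law for
the expected numbers of answer sets of each size.

The argument concerns first moments only, and does not determine the probability
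that a random program has an answer set. It also depends on the success
probability $q^t$ being decreasing in $t$, since this is what makes $F$ a
distribution function. It would be interesting to find a similar identity for
the second moment, where the sum also runs over the overlap of two answer sets.

\appendix
\section*{Appendix}

\subsection*{Proof for Section~\ref{sec:preliminaries}}

\begin{proof}[Proof of Proposition~\ref{pro:structure}]
The reduct $P^S$ consists of facts, so its least model is the set $H$ of atoms
$a$ such that $P$ has a rule $a\la\naf b$ with $b\in T$. Condition~1 says that
$H\subseteq S$, and condition~2 says that $S\subseteq H$.
\end{proof}

\subsection*{Basics of probability theory}

For random variables $Z_n$ and a constant $z$, the notation $Z_n\inprob z$ means
that $\Pr(|Z_n-z|>\delta)\to0$ for every $\delta>0$. The $Z_n$ need not be
defined on a common probability space. Theorem~\ref{thm:main} uses only the
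first three facts below.
\begin{enumerate}
\item Chebyshev's inequality: $\Pr(|Z-E[Z]|>\delta)\le\mathrm{Var}(Z)/\delta^2$.
Hence $Z_n\inprob z$ whenever $E[Z_n]\to z$ and $\mathrm{Var}(Z_n)\to0$.
\item Continuous functions: if each coordinate of a random vector $Z_n$ of fixed
dimension tends in probability to the corresponding coordinate of $z$, and $h$
is continuous at $z$, then $h(Z_n)\inprob h(z)$.
\item Bounded convergence: if $Z_n\inprob z$ and $|Z_n|\le K$ for all $n$, then
$E[|Z_n-z|]\to0$. Indeed, $E[|Z_n-z|]\le\delta+(K+|z|)\Pr(|Z_n-z|>\delta)$ for
every $\delta>0$.
\item Central limit theorem: if $Z_n$ is binomial with $n$ trials and success
probability $\theta_n\to\theta\in(0,1)$, and $z_n\to z$, then
$\Pr\bigl(Z_n\le n\theta_n+z_n\sqrt{n\theta_n(1-\theta_n)}\bigr)\to\Phi(z)$.
This is a special case of Lindeberg's theorem
\citep[Section~27]{Billingsley95}.
\end{enumerate}

\end{document}
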